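\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\T}{\mathrm{T}}

\begin{document}

\title{Convex--concave sensor network localization in three dimensions: A cube-root connectivity bound and its critical thickness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Take a noise-free sensor network in three-dimensional space, where two nodes measure their distance whenever it is at most a range $R_s$. Xu et al.\ localize such a network by seeking a saddle point of a convex--concave complementary function, and accept the result if it satisfies a duality relation. We determine how highly connected the network must be, in the worst case, to exclude false saddle points. We construct open sets of networks with $N$ sensors and vertex connectivity of order $N^{1/3}$ whose generic members are globally rigid, yet have a saddle point that misplaces a quarter of the sensors by a constant fraction of the network diameter. This holds for every dual domain that contains the origin and keeps the function convex--concave, provided the strategy sets contain the deployment box. The networks fit in any slab thicker than $R_s/\sqrt2$. Both the exponent and the thickness are optimal. For generic positions and the semidefinite domain of the centralized algorithm, connectivity $CN^{1/3}$ always excludes false saddle points, and in a slab of thickness at most $R_s/\sqrt2$ an absolute constant suffices.
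\end{abstract}

\section{Introduction}

In range-based sensor network localization (SNL), a few anchors know their positions, and the remaining sensors must be located from distances measured between nearby nodes. Many deployments, in buildings, on uneven ground or under water, are three-dimensional. A designer would like a condition on the sensing graph under which an algorithm is certain to return the true positions, because the graph can be inspected before the positions are known.

Vertex connectivity is a natural candidate. It is easy to compute, and it settles uniqueness: every $12$-connected graph is generically globally rigid in $\R^3$ \cite{villanyi}. This paper asks how much connectivity is needed for a convex method to find the unique solution.

\subsection{Motivations and Challenges}

Xu, Chen, Hong, Fidan, Parisini and Johansson \cite{xu} study SNL in the plane and in space, with a fixed sensing range and a generically globally rigid graph. They model it as a potential game and pass by canonical duality to a complementary function $\Gamma$. They restrict the dual variable so that $\Gamma$ is convex--concave, and give a centralized and a distributed saddle-point algorithm. Their guarantees \cite[Theorems 2 and 4]{xu} are conditional: a limit is accepted if it satisfies a duality relation. They also list weaker graph conditions as a goal for future work.

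The most valuable improvement would be a graph condition that makes the final test unnecessary. Two difficulties arise. The standard highly connected examples on which convex relaxations fail are complete bipartite, and large complete bipartite graphs cannot come from a fixed sensing range. Indeed, with a fixed range every node of high degree lies in a large clique, whose shape the relaxation recovers. Conversely, high connectivity does not let one localize the sensors one at a time, since two parts of a network may be joined only by disjoint edges.

\subsection{Contributions}

We work in $\R^3$ with exact measurements, generic positions and at least four anchors. Let $N$ be the number of sensors, $\kappa$ the vertex connectivity, $\delta$ the minimum degree, and $\alpha$ the largest number of pairwise non-adjacent sensors.

\begin{enumerate}[(i)]
\item \emph{Lower bound.} For all $m\ge k\ge12$ we build an open set of networks with $\kappa\ge k$, $\delta\ge m$, $\alpha\le10k^2$ and $N\le9k^2m$. If the strategy sets contain the deployment box, these networks have a false saddle point for every admissible dual domain (Definition~\ref{def:domain}). With small steps, the centralized iteration fails from a whole ball of initial states. The choice $m=k$ gives connectivity of order $N^{1/3}$.

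\item \emph{Matching upper bound.} For the semidefinite domain of the centralized algorithm, there is no false saddle point once $\kappa\ge C$ and either $\kappa^2\ge C\alpha$ or $\kappa^2\delta\ge CN$. Here $C$ is an absolute constant. So the examples are extremal up to a constant factor, for every $m$ and $k$.

\item \emph{Critical thickness.} The examples fit in any slab thicker than $R_s/\sqrt2$. If the sensors lie in a slab of thickness at most $R_s/\sqrt2$, then $\kappa\ge C$ alone suffices for the semidefinite domain. The worst-case requirement thus jumps from a constant to $\Theta(N^{1/3})$ at an exact thickness.
\end{enumerate}

The lower bound concerns convex--concave formulations of this type and the usual semidefinite relaxation. It is not a hardness result for all algorithms.

\subsection{Related work}

\noindent\textbf{Exactness of convex methods}
Canonical duality was applied to SNL before \cite{xu}, for example in \cite{ruan}. So and Ye \cite{soye} proved that the semidefinite relaxation is exact precisely when the measurements have no other realization in any dimension. Our Lemma~\ref{lem:saddle} is the same duality argument, written for $\Gamma$. Lateration orderings are sufficient for exactness \cite{zhu}. They can be obtained by enlarging the range \cite{anderson} or by a dense random deployment \cite{shamsi}; see \cite{javanmard} for noisy random networks. Our upper bounds keep the range fixed and use no randomness in the deployment.

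\noindent\textbf{Connectivity and rigidity}
Vill\'anyi \cite{villanyi} showed that $n(n+1)$-connected graphs are generically globally rigid in $\R^n$. Alfakih \cite{alfakih} and Connelly, Gortler and Theran \cite{cgt} give conditions under which a graph has \emph{some} universally rigid configuration in general or generic position. For arbitrary graphs, no connectivity forces \emph{all} generic configurations to be universally rigid, as complete bipartite frameworks show \cite{cg}. We know of no earlier bound of either kind that determines the connectivity needed for unit ball graphs. Our Lemma~\ref{lem:bodies} extends two known gluing rules: gluing along common nodes \cite{ratmanski}, and gluing along four disjoint edges on the line \cite[Theorem 7]{moura}.

\noindent\textbf{Geometry of sensing graphs}
The constant $1/\sqrt2$ is known from routing. It governs crossings of links with irregular ranges \cite{barriere}, and Durocher, Kirkpatrick and Narayanan \cite{durocher} identified it as the critical slab thickness for local routing in unit ball graphs. We use the same crossing phenomenon. The two-layer crossbar is a familiar way to obtain dense graph minors. Our planar counting step combines empty diametral disks \cite{gabriel} with the sampling method of Clarkson and Shor \cite{clarkson}.

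\subsection{Outline}

Section II collects the tools and Section III states the problem. Section IV constructs the lower bound. Section V proves the matching upper bounds, and Section VI concludes. Proofs not given in the text are in the appendices.

\section{Preliminaries}

\noindent\textbf{Notation}
We write $\|\cdot\|$ for the Euclidean norm. The distance between two compact sets is the least distance between their points. Comparing volumes gives the \emph{packing bound}: a ball of radius $r$ in $\R^3$ contains at most $(2r+1)^3$ points that are pairwise more than $1$ apart.

\noindent\textbf{Convex Analysis}
The projection $\Pi_K$ onto a closed convex set $K$ is nonexpansive. If $0\in K$, then
\begin{equation}\label{eq:proj}
\|\Pi_K(w)\|^2\le w^\T\Pi_K(w).
\end{equation}

\noindent\textbf{Graph Theory}
A framework is a graph with a point of $\R^3$ for each node. It is \emph{generic} if its coordinates are algebraically independent over $\mathbb Q$. Almost every configuration is generic. A \emph{realization} places the nodes in any Euclidean space so that all edges keep their lengths. The framework is \emph{globally rigid} if every realization in $\R^3$ preserves all pairwise distances. It is \emph{universally rigid} if every realization, in every dimension, does so.

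We use two published theorems. A generic framework in $\R^3$ on a $12$-connected graph is globally rigid \cite[Theorem 1.2]{villanyi}. In a bipartite graph, a largest matching and a smallest vertex cover have the same size (K\H{o}nig's theorem).

\section{Problem formulation}

\subsection{Network model}

Scale lengths so that $R_s=1$. The node set $\mathcal N$ consists of $N\ge1$ sensors and $M$ anchors, with true positions $x_v^\star\in\R^3$. As in \cite{xu}, two nodes are adjacent in the graph $\mathcal G$ if they are at distance at most $1$ or are both anchors. The parameters $\kappa,\delta,\alpha$ refer to $\mathcal G$, and $\delta\ge\kappa$. The \emph{thickness} of the network is the least distance between two parallel planes that enclose all sensors.

\begin{assumption}\label{as}
The edge lengths $d_{uv}=\|x_u^\star-x_v^\star\|$ are known exactly, $\mathcal G$ is connected, $M\ge4$, and the positions are generic.
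\end{assumption}

The estimate $\x\in\R^{3N}$ ranges over a product $\Omega$ of compact convex strategy sets, with $\x^\star\in\Omega$. For an anchor $v$ we always put $x_v=x_v^\star$. Each of the $q$ edges that contain a sensor has the residual
\[
r_{uv}(\x)=\|x_u-x_v\|^2-d_{uv}^2 .
\]
The potential of the game in \cite{xu} is $\|r(\x)\|^2$, and the target is its global minimizer $\x^\star$. We use no statement about other equilibria of the game.

\subsection{Saddle-point formulation}

The complementary function of \cite{xu} is
\[
\Gamma(\x,\sigma)=\sigma^\T r(\x)-\tfrac14\|\sigma\|^2,\qquad \sigma\in\R^q,
\]
and the duality relation is $\sigma=2r(\x)$. The function $\Gamma$ is concave in $\sigma$. It is convex in $\x$ exactly when $\sigma$ lies in the cone
\[
\mathbb K=\Big\{\sigma:\ \sum\nolimits_{uv}\sigma_{uv}(z_u-z_v)^2\ge0\ \text{ for all } z\Big\},
\]
where $z$ ranges over the real functions on $\mathcal N$ that vanish at the anchors.

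\begin{definition}\label{def:domain}
A dual domain $D$ is \emph{admissible} if it is compact and convex and $0\in D\subseteq\mathbb K$. It is \emph{full} if, in addition, it contains all sufficiently small vectors of $\mathbb K$. The network is \emph{exact} for $(\Omega,D)$ if $(\x^\star,0)$ is the only saddle point of $\Gamma$ on $\Omega\times D$.
\end{definition}

The distributed algorithm of \cite{xu} uses the admissible box $[0,W]^q$. The centralized algorithm uses $\mathbb E^+=\Theta^*\cap\mathbb K$, where $\Theta^*$ is the range of the dual variable. We read $\Theta^*$ as the product of the ranges of the functions $2r_{uv}$ on $\Omega$. Then $\mathbb E^+$ is full whenever $\x^\star$ is interior to $\Omega$. The centralized iteration is
\begin{equation}\label{eq:alg}
\begin{aligned}
\x[t+1]&=\Pi_\Omega\big(\x[t]-\eta_t\nabla_{\x}\Gamma(\x[t],\sigma[t])\big),\\
\sigma[t+1]&=\Pi_D\big(\sigma[t]+\eta_t\nabla_\sigma\Gamma(\x[t],\sigma[t])\big).
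\end{aligned}
\end{equation}
It starts in $\Omega\times D$, and the steps $\eta_t>0$ are nonincreasing. Let $\hat\x[t]$ and $\hat\sigma[t]$ be the averages of the iterates up to time $t$, weighted by the steps.

A \emph{lift} is a realization $y_v=(x_v,z_v)\in\R^3\times\R^p$, for some $p$, with $y_v=(x_v^\star,0)$ at every anchor. Its \emph{projection} is the estimate $\x$ formed by the points $x_v$. Lifts describe the feasible points of the usual semidefinite relaxation \cite{soye}. The next two results are proved in Appendices~\ref{app:saddle} and~\ref{app:dyn}.

\begin{lemma}\label{lem:saddle}
Let Assumption~\ref{as} hold and let $D$ be admissible.
\begin{enumerate}[i)]
\item The saddle points are the pairs $(\x,0)$ with $\x\in\Omega$ and $\sigma^\T r(\x)\le0$ for all $\sigma\in D$.
\item The projection of any lift satisfies these inequalities.
\item If $D$ is full and the framework is universally rigid, then the network is exact.
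\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:dyn}
Let Assumption~\ref{as} hold and let $D$ be admissible.
\begin{enumerate}[i)]
\item If the network is exact, $\eta_t\to0$ and $\sum_t\eta_t=\infty$, then $\hat\x[t]\to\x^\star$ from every initial state.
\item Let $(\x^\dagger,0)$ be a saddle point and $\varepsilon>0$. If $\eta_0$ is small enough, every run of \eqref{eq:alg} that starts within $\varepsilon$ of $(\x^\dagger,0)$ stays within $2\varepsilon$ of it.
\end{enumerate}
\end{proposition}

Thus exactness is the property needed to make the guarantees of \cite{xu} unconditional.

\begin{problem}
What is the least $\kappa^*(N,h)$ such that every network satisfying Assumption~\ref{as}, with at most $N$ sensors, thickness at most $h$ and connectivity at least $\kappa^*(N,h)$, is exact for every $\Omega$ and every full $D$?
\end{problem}

\section{Derivation of the lower bound}

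\subsection{Construction}

Fix $h>1/\sqrt2$ and integers $m\ge k\ge12$. Choose $h_0$ and $\ell$, depending only on $h$, such that
\begin{equation}\label{eq:par}
\tfrac1{\sqrt2}<h_0<\min\{h,1\},\quad \tfrac23<\ell<1,\quad \tfrac12\ell^2+h_0^2>1 .
\end{equation}
The last inequality allows two chains of cliques to cross without sensing each other. We proceed in two steps.

\noindent\textbf{Step 1}
We build a network from $2k$ parts $X_i$ and $Y_j$, with $0\le i,j<k$. Part $X_i$ has the following sites in the horizontal plane at height $0$:
\[
\begin{array}{lll}
\text{rod sites} & \ell\,(s+\tfrac12,\ 3i), & 0\le s<3k,\\[2pt]
\text{spur sites} & \ell\,(3j+\tfrac32,\ 3i+\tfrac12), & 0\le j<k,\\[2pt]
\text{contact sites} & \ell\,(3j+\tfrac32,\ 3i+\tfrac32), & 0\le j<k.
\end{array}
\]
Part $Y_j$ lies at height $h_0$. Its sites are those of $X_j$ with the two horizontal coordinates exchanged.

Each rod or spur site carries $m$ nodes, and each contact site carries one node. Let $a_{ij}\in X_i$ and $b_{ij}\in Y_j$ be the contact nodes whose sites have horizontal position $\ell(3j+\frac32,3i+\frac32)$. Place every node anywhere in the open ball of radius $\rho$ about its site, where $\rho$ is fixed below. Choose any four or more nodes of $X_0$ as the anchors. The \emph{deployment box} is
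\[
\mathcal Q=[-1,3k]^2\times[-\rho,\,h_0+\rho].
\]

\noindent\textbf{Step 2}
We move the parts rigidly so that each pair of contact sites coincides, and then restore the contact distances in extra dimensions. Put $c=3\ell/2$, and define isometric embeddings of $\R^3$ into $\R^4$ by
\begin{align*}
g_{X_0}(\xi)&=(\xi_1,\ \xi_2,\ \xi_3,\ 0),\\
g_{X_i}(\xi)&=(\xi_1,\ c,\ \xi_3,\ \xi_2-c),\qquad i\ge1,\\
g_{Y_j}(\xi)&=(\xi_1,\ c,\ \xi_3-h_0,\ \xi_2-c).
\end{align*}
The squared length lost by the pair $a_{ij}b_{ij}$ is
\[
s_{ij}=\|x^\star_{a_{ij}}-x^\star_{b_{ij}}\|^2-\|g_{X_i}(x^\star_{a_{ij}})-g_{Y_j}(x^\star_{b_{ij}})\|^2 .
\]
Let $H$ be the symmetric matrix indexed by the parts, with diagonal entries $h_0^2/2$, entries $H_{X_iY_j}=(h_0^2-s_{ij})/2$, and zeros elsewhere. We will see that $H$ is the Gram matrix of some vectors $w_U$. For a node $v$ in part $U$, put
\begin{equation}\label{eq:lift}
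y_v=\big(g_U(x_v^\star),\ w_U-w_{X_0}\big).
\end{equation}
Its projection $\x^\dagger$ collapses all parts except $X_0$ to within $\rho$ of a line.

\subsection{Analysis}

The following theorem is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $h>1/\sqrt2$. There is $\rho_h>0$ such that, for all $m\ge k\ge12$ and $\rho=\rho_h/k$, every generic network from Step 1 has the following properties.
\begin{enumerate}[i)]
\item It has thickness at most $h$ and at most $9k^2m$ nodes, with $\kappa\ge k$, $\delta\ge m$ and $\alpha\le10k^2$. It is globally rigid.
\item Formula \eqref{eq:lift} defines a lift in which non-adjacent nodes remain more than $1$ apart. Its projection $\x^\dagger$ lies in $\mathcal Q^N$ and moves at least a quarter of the sensors by at least $k/2$.
\item Let $D$ be admissible and $\Omega\supseteq\mathcal Q^N$. Then $(\x^\dagger,0)$ is a saddle point that violates the duality relation. Put $\Delta=\|\x^\dagger-\x^\star\|$. If $\eta_0$ is small enough, every run of \eqref{eq:alg} that starts within $\Delta/4$ of $(\x^\dagger,0)$ keeps $\x[t]$ and $\hat\x[t]$ at distance at least $\Delta/2$ from $\x^\star$.
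\item The network is not exact for any admissible $D$ and any $\Omega$ that has $\x^\star$ in its interior.
\end{enumerate}
\end{theorem}

The box $\mathcal Q$ has diameter less than $5k$, so the error is comparable to the size of the network. By ii), the false solution also survives if the semidefinite relaxation is told which pairs of nodes are out of range. By iv), shrinking the strategy sets around the true positions does not restore exactness.

\begin{remark}
Theorem~\ref{thm:lower} is consistent with the $\mathcal O(1/\sqrt t)$ rate in \cite[Theorem 2]{xu}. At the true solution, the gap bounded there is $\Gamma(\hat\x,0)-\Gamma(\x^\star,\hat\sigma)=\|\hat\sigma\|^2/4$, which vanishes at $(\x^\dagger,0)$. The theorem shows that this rate cannot be converted into a bound on the position error under generic global rigidity alone. Also, $r(\x^\dagger)\le0$ entrywise, so $(\x^\dagger,0)$ is a fixed point of the distributed algorithm of \cite{xu} as well.
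\end{remark}

\section{Matching upper bounds}

We now show that every highly connected network that is not universally rigid resembles the example. It contains many separated connected sets, each passing close to many others.

\subsection{Bodies and pieces}

Call a set of nodes \emph{linked} if every realization preserves all distances within it. Every clique is linked. A \emph{body} is a maximal linked set with at least four nodes. Let $B_0$ be a body containing the anchors. The framework is universally rigid if and only if $B_0=\mathcal N$. The next two lemmas are proved in Appendices~\ref{app:bodies} and~\ref{app:pieces}.

\begin{lemma}\label{lem:bodies}
Let Assumption~\ref{as} hold.
\begin{enumerate}[i)]
\item A node outside a body has at most three neighbors in it.
\item For distinct bodies $A,B$ there is a set $T_{AB}=T_{BA}$ of at most $15$ nodes that contains $A\cap B$, such that no edge joins $A\setminus T_{AB}$ to $B\setminus T_{AB}$.
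\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:pieces}
There is an absolute constant $\kappa_0\ge288$ with the following property. Suppose that Assumption~\ref{as} holds, $\kappa\ge\kappa_0$, and the framework is not universally rigid. Then there is a nonempty family of subsets of $\mathcal N\setminus B_0$, called pieces, such that
\begin{enumerate}[i)]
\item each piece induces a connected subgraph;
\item distinct pieces are more than $1$ apart;
\item each piece is within distance $3$ of at least $\kappa/16$ other pieces.
\end{enumerate}
\end{lemma}

\subsection{Exactness analysis}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that a network satisfying Assumption~\ref{as} with $\kappa\ge C$ is universally rigid in each of the following cases:
\begin{enumerate}[a)]
\item $\kappa^2\ge C\alpha$;
\item $\kappa^2\delta\ge CN$;
\item the thickness is at most $1/\sqrt2$.
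\end{enumerate}
In each case the network is exact for every full $D$. For such $D$, if $\eta_t\to0$ and $\sum_t\eta_t=\infty$, then $\hat\x[t]\to\x^\star$ from every initial state.
\end{theorem}

\noindent\textbf{Proof.}
The last two assertions follow from universal rigidity by Lemma~\ref{lem:saddle} and Proposition~\ref{prop:dyn}. Take $C\ge\kappa_0$, and suppose that the framework is not universally rigid. Let $F$ be the number of pieces in Lemma~\ref{lem:pieces}. Call two distinct pieces \emph{near} if they are within distance $3$, and let $E$ be the number of unordered near pairs. Then
\begin{equation}\label{eq:dense}
F\ge\kappa/16,\qquad 2E\ge F\kappa/16 .
\end{equation}

\emph{Cases a) and b).} Let $I$ be a maximal set of pairwise non-adjacent nodes in $\mathcal N\setminus B_0$. Every node of a piece is within distance $1$ of $I$. Hence each near pair has a member of $I$ within distance $4$ of both pieces. By the packing bound, a point is within distance $4$ of at most $729$ pieces. Together with \eqref{eq:dense}, this gives
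\begin{equation}\label{eq:count}
(\kappa/16)^2\le2E\le729^2\,|I| .
\end{equation}
Clearly $|I|\le\alpha$. By Lemma~\ref{lem:bodies}~i), each member of $I$ has at least $\delta-3\ge\delta/2$ neighbors outside $B_0$, and these are sensors. Each sensor is adjacent to at most $27$ members of $I$, so $|I|\le54N/\delta$. For large $C$, \eqref{eq:count} therefore contradicts both a) and b).

\emph{Case c).} Project the sensors orthogonally onto one of the two enclosing planes. Nodes of different pieces are more than $1$ apart in space, so their projections have squared distance greater than $1/2$. The \emph{drawing} of a piece is the union of its projected nodes and edges. It is compact and connected.

Different drawings are disjoint. Indeed, suppose that two projected edges of different pieces share a point $o$, where a node counts as an edge of length zero. Choose an endpoint of each, independently at random, with mean $o$. Each edge has length at most $1$, so each choice has variance at most $1/4$. The expected squared distance between the chosen endpoints is then at most $1/2$, a contradiction.

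For each near pair, fix closest points $p,p'$ of its two drawings, and consider the closed disk with diameter $pp'$. Its radius is at most $3/2$. By minimality it meets those two drawings only at $p$ and $p'$. Every drawing that meets the disk has a projected node within distance $2$ of the center. Such nodes from different pieces are more than $1/\sqrt2$ apart. Comparing areas, at most $\lfloor(4\sqrt2+1)^2\rfloor=44$ drawings meet the disk.

Keep each piece independently with probability $1/43$. Say that a near pair \emph{survives} if both of its pieces are kept and no other kept drawing meets its disk. This has probability at least
\[
43^{-2}(1-1/43)^{42}\ge43^{-2}/3 .
\]
The segment $pp'$ of a surviving pair meets the kept drawings only at its endpoints. So segments of different surviving pairs cannot overlap, and none contains an endpoint of another in its interior. They cannot cross either. Otherwise their endpoints would form a convex quadrilateral, which has an angle of at least $90^\circ$. The vertex at that angle is a point of a kept drawing inside the closed disk of the other pair, and it is not an endpoint of that pair's segment. This is impossible.

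Regard each kept drawing as a connected plane graph, by making its self-crossings vertices, and contract it to a point. The surviving pairs then form a simple planar graph on the kept pieces. Their number is thus at most three times the number of kept pieces. Taking expectations gives $43^{-2}E/3\le3F/43$, that is, $E\le387F$. By \eqref{eq:dense}, $\kappa\le32\cdot387$, which is false for large $C$. \hfill$\square$

\begin{corollary}
Let $C$ be as in Theorem~\ref{thm:upper}, and let $N\ge9\cdot12^3$. If $0<h\le1/\sqrt2$, then $\kappa^*(N,h)\le\lceil C\rceil$. If $1/\sqrt2<h\le\infty$, then
\[
(N/9)^{1/3}<\kappa^*(N,h)\le\lceil CN^{1/3}\rceil .
\]
\end{corollary}

\noindent\textbf{Proof.}
For the lower bound, apply Theorem~\ref{thm:lower} with $m=k=\lfloor(N/9)^{1/3}\rfloor$. The upper bounds are cases c) and b) of Theorem~\ref{thm:upper}, since $\delta\ge\kappa$. \hfill$\square$

\begin{remark}
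Theorem~\ref{thm:upper} needs a full domain, and it has no analogue for the box $[0,W]^q$. Suppose that some sensor lies outside the convex hull of the anchors and that the strategy sets contain this hull. Projecting all sensors onto the hull lengthens no edge. By Lemma~\ref{lem:saddle}~i), this gives a false saddle point for the box, even if $\mathcal G$ is complete. This is the known convex-hull obstruction for second-order cone relaxations \cite{tseng}.
\end{remark}

\section{Concluding Remarks}

For generic noise-free networks in $\R^3$, we have found the order of the vertex connectivity that makes the centralized guarantee of \cite{xu} unconditional. It is bounded up to thickness $R_s/\sqrt2$ and is $\Theta(N^{1/3})$ beyond it. No other admissible dual domain lowers this order.

The constants in our upper bounds are large, and we have not optimized them. The examples occupy open sets whose radius is of order $1/k$, so they say nothing about uniformly random deployments. Two questions remain: a version of Theorem~\ref{thm:upper} that is stable under noise, and the exponent for convex relaxations of higher order.

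\appendices

\section{Proof of Lemma \ref{lem:saddle}}\label{app:saddle}

i) If $(\x,\sigma)$ is a saddle point, then
\[
0=\Gamma(\x,0)\le\Gamma(\x,\sigma)\le\Gamma(\x^\star,\sigma)=-\tfrac14\|\sigma\|^2 ,
\]
so $\sigma=0$. Since $\Gamma(\cdot,0)=0$, the pair $(\x,0)$ is a saddle point exactly when $\Gamma(\x,\sigma')\le0$ for all $\sigma'\in D$. Replacing $\sigma'$ by $\theta\sigma'$ and letting $\theta\downarrow0$ shows that this implies $\sigma'^\T r(\x)\le0$. The converse is immediate.

ii) For a lift, $r_{uv}(\x)=-\|z_u-z_v\|^2$. Apply the definition of $\mathbb K$ to each coordinate of $z$ and add.

iii) Let $\mathcal Z$ be the set of vectors $(\|z_u-z_v\|^2)_{uv}$, where $z$ is vector-valued and vanishes at the anchors. It is a linear image of the cone of positive semidefinite $N\times N$ matrices. Since $\mathcal G$ is connected, only the zero matrix of that cone maps to $0$. Hence $\mathcal Z$ is a closed convex cone, and its dual cone is $\mathbb K$.

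Let $(\x,0)$ be a saddle point. As $D$ is full, $-r(\x)$ lies in the dual cone of $\mathbb K$, which is $\mathcal Z$. So $\x$ is the projection of a lift. By universal rigidity, this lift is the image of the true configuration under an affine isometric embedding. The embedding agrees with $\xi\mapsto(\xi,0)$ at four affinely independent anchors, and hence everywhere. Thus $\x=\x^\star$. \hfill$\square$

\section{Proof of Proposition \ref{prop:dyn}}\label{app:dyn}

i) This is the standard averaging argument, also used in \cite{xu}. Fix $\zeta=(\x,\sigma)\in\Omega\times D$, and write $\zeta[t]=(\x[t],\sigma[t])$. Let $K$ bound $\|\nabla\Gamma\|^2$ on $\Omega\times D$. Nonexpansiveness and the convex--concave property give
\begin{align*}
\|\zeta[t+1]-\zeta\|^2\le{}&\|\zeta[t]-\zeta\|^2+K\eta_t^2\\
&-2\eta_t\big(\Gamma(\x[t],\sigma)-\Gamma(\x,\sigma[t])\big).
\end{align*}
Summing and applying Jensen's inequality, we obtain
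\[
\Gamma(\hat\x[t],\sigma)-\Gamma(\x,\hat\sigma[t])\le
\frac{\|\zeta[0]-\zeta\|^2+K\sum_{s\le t}\eta_s^2}{2\sum_{s\le t}\eta_s}.
\]
The right side tends to $0$. So every limit point of the averages is a saddle point, and exactness and compactness finish the proof.

ii) Let $L\ge1$ bound the operator norm of the Jacobian of $r$ on $\Omega$, and assume $\eta_0\le1/(4L^2)$. Put $\gamma_t=\sigma[t]^\T r(\x[t])$. Let $\bar\gamma$ bound $|\sigma^\T r(\x)|$ on $\Omega\times D$.

We have $\|\nabla_{\x}\Gamma\|\le L\|\sigma\|$ and $\sigma[t]^\T r(\x^\dagger)\le0$. Convexity in $\x$ therefore gives
\[
\|\x[t+1]-\x^\dagger\|^2\le\|\x[t]-\x^\dagger\|^2-2\eta_t\gamma_t+\tfrac{\eta_t}4\|\sigma[t]\|^2 .
\]
Also $\|r(\x[t+1])-r(\x[t])\|\le\eta_tL^2\|\sigma[t]\|\le\|\sigma[t]\|/4$. Apply \eqref{eq:proj} to $w=(1-\eta_t/2)\sigma[t]+\eta_tr(\x[t])$ to get
\[
\|\sigma[t+1]\|^2\le(1-\tfrac{\eta_t}4)\|\sigma[t]\|\,\|\sigma[t+1]\|+\eta_t\gamma_{t+1}.
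\]
By the inequality $2ab\le a^2+b^2$, it follows that
\[
\|\sigma[t+1]\|^2\le(1-\tfrac{\eta_t}4)\|\sigma[t]\|^2+2\eta_t\gamma_{t+1}.
\]
Thus $V_t=\|\x[t]-\x^\dagger\|^2+\|\sigma[t]\|^2$ satisfies
\[
V_{t+1}\le V_t+2\eta_t(\gamma_{t+1}-\gamma_t).
\]
The steps are nonincreasing, so summation by parts gives $V_t\le V_0+4\eta_0\bar\gamma$. It suffices to require also $4\eta_0\bar\gamma\le3\varepsilon^2$. \hfill$\square$

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We take $\rho_h\le1/16$. Every further smallness condition on $\rho$ below depends only on $h$.

i) Sites of different parts in the same layer are at least $3\ell/2>1$ apart. For sites in different layers, measure horizontal coordinates in units of $\ell$.
\begin{itemize}
\item Two rod sites differ by at least $1/2$ in both coordinates.
\item A rod site differs from a spur or contact site by at least $3/2$ in one coordinate.
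\item Modulo $3$, the lower spur and contact sites are $(\frac32,\frac12)$ and $(\frac32,\frac32)$, and the upper ones are $(\frac12,\frac32)$ and $(\frac32,\frac32)$. So two such sites differ by at least $1$ in one coordinate, unless they carry a pair $a_{ij},b_{ij}$.
\end{itemize}
Hence, apart from the contact pairs, sites of different parts have horizontal distance at least $\ell/\sqrt2$, and by \eqref{eq:par} they are more than $1$ apart in space. The sites of a contact pair are at distance $h_0<1$. For small $\rho$, the edges between different parts are therefore exactly the $k^2$ disjoint edges $a_{ij}b_{ij}$.

Within a part, consecutive rod sites are at distance $\ell$. Each spur site is at distance $\ell/2$ from a rod site and at distance $\ell$ from its contact site. For small $\rho$, the nodes at any such pair of sites form a clique. In particular, $\delta\ge m$.

Delete fewer than $k$ nodes. Every rod and spur site keeps a node, so what remains of each part is connected. Contracting the parts gives $K_{k,k}$ with fewer than $k$ edges removed, which is connected. So $\kappa\ge k\ge12$, and the framework is globally rigid by \cite{villanyi}.

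There are $10k^2$ sites, so $\alpha\le10k^2$. There are $8k^2m+2k^2\le9k^2m$ nodes. They lie in $\mathcal Q$, whose thickness $h_0+2\rho$ is at most $h$ for small $\rho$.

ii) The maps $g_{X_i}$ and $g_{Y_j}$ send the sites of $a_{ij}$ and $b_{ij}$ to the same point. For $i=0$ this holds because those sites have second coordinate $c$. So the images of the two nodes are within $2\rho$, while their true distance is within $2\rho$ of $h_0$. Hence
\begin{equation}\label{eq:slack}
|s_{ij}-h_0^2|\le4h_0\rho+4\rho^2\le8\rho .
\end{equation}
In each row of $H$, the absolute values of the off-diagonal entries sum to at most $4k\rho\le1/4<h_0^2/2$. So $H$ is positive definite and the vectors $w_U$ exist. They satisfy $\|w_{X_i}-w_{Y_j}\|^2=s_{ij}$, and $\|w_U-w_{U'}\|^2=h_0^2$ for distinct parts in the same layer.

Thus \eqref{eq:lift} preserves all distances within parts and the lengths of all edges $a_{ij}b_{ij}$. It fixes $X_0$, so it is a lift.

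Now take non-adjacent nodes in different parts. We claim that the images of their sites under the maps $g_U$ are at least $\ell/\sqrt2$ apart. If one site is a rod or spur site of $X_0$, the second coordinates of the images differ by at least $\ell$. Otherwise the distance between the images equals the horizontal distance between the sites, and the claim follows from part i). By \eqref{eq:slack}, the squared distance in the lift is at least
\[
(\ell/\sqrt2-2\rho)^2+h_0^2-8\rho ,
\]
which exceeds $1$ for small $\rho$.

The formulas for $g_U$ show that $\x^\dagger\in\mathcal Q^N$. The parts $X_i$ with $i\ge(k-1)/2$ contain at least a quarter of all nodes, and they contain no anchors. The second coordinate of each of their nodes changes by at least
\[
\ell(3i-\tfrac32)-\rho\ge k-2-\rho\ge k/2 .
\]

iii) By Lemma~\ref{lem:saddle}, $(\x^\dagger,0)$ is a saddle point. The ends of each contact edge are within $2\rho$ in $\x^\dagger$, while their true distance exceeds $2\rho$. So $r(\x^\dagger)\ne0$ and the duality relation fails. Apply Proposition~\ref{prop:dyn}~ii) with $\varepsilon=\Delta/4$. The iterates stay in the ball of radius $\Delta/2$ about $\x^\dagger$, and so do their averages.

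iv) For $\sigma\in\mathbb K$, the function $\sigma^\T r(\cdot)$ is convex, vanishes at $\x^\star$, and is nonpositive at $\x^\dagger$. So it is nonpositive on the segment between them. By Lemma~\ref{lem:saddle}~i), every point of this segment that lies in $\Omega$ gives a saddle point. \hfill$\square$

\section{Proof of Lemma \ref{lem:bodies}}\label{app:bodies}

Any four nodes are affinely independent. Fix a realization $y$. On a body $A$ we have $y_v=\phi(x_v^\star)$ for a unique affine isometric embedding $\phi$ of $\R^3$.

i) Let $v$ have four neighbors in $A$. The function
\[
\xi\mapsto\|y_v-\phi(\xi)\|^2-\|x_v^\star-\xi\|^2
\]
is affine and vanishes at these neighbors, so it is zero. This holds for every realization. Hence $A\cup\{v\}$ is linked, and $v\in A$ by maximality.

ii) Let $\psi$ be the embedding for $B$, and put
\[
f(\xi,\xi')=\|\phi(\xi)-\psi(\xi')\|^2-\|\xi-\xi'\|^2 .
\]
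The terms that are quadratic in $\xi$ alone, or in $\xi'$ alone, cancel. So $f$ is a linear function of the vector $(1,\xi)\otimes(1,\xi')\in\R^{16}$. Since $A\cup B$ is not linked, we may choose $y$ with $f\ne0$. Then $\phi\ne\psi$, and so $j=|A\cap B|\le3$.

Suppose that $16-j$ disjoint edges join $A\setminus B$ to $B\setminus A$. Together with the pairs $(v,v)$ for $v\in A\cap B$, they give $16$ pairs $(u,v)\in A\times B$ with $f(x_u^\star,x_v^\star)=0$. The determinant of the $16$ vectors $(1,x_u^\star)\otimes(1,x_v^\star)$ is an integer polynomial in the coordinates.

This polynomial is not identically zero. No node occurs in two of the pairs, so we can place the nodes on the vertices of a tetrahedron in such a way that each of the $16$ ordered pairs of vertices occurs once. The $j$ common nodes take $j$ of the four diagonal pairs. The resulting vectors form a basis of $\R^{16}$.

By genericity, the determinant is nonzero at the true positions. This forces $f=0$, a contradiction. By K\H{o}nig's theorem, at most $15-j$ nodes cover all edges between $A\setminus B$ and $B\setminus A$. Add $A\cap B$ to obtain $T_{AB}$. \hfill$\square$

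\section{Proof of Lemma \ref{lem:pieces}}\label{app:pieces}

Cover $\R^3$ by a fixed number $\beta$ of cones with apex $0$ and angular diameter at most $60^\circ$. The part of each cone in the unit ball has diameter at most $1$. Put $\kappa_0=15\cdot343\,\beta$.

\emph{Colors.} We give each node $v$ a body $B(v)$ that contains it, called its color. For $v\in B_0$, put $B(v)=B_0$. A node $v\notin B_0$ is a sensor, so all its neighbors are within distance $1$. One of the cones, translated to $x_v^\star$, contains at least $\kappa/\beta$ of them. With $v$ they form a clique $K_v$ of more than $15\cdot343$ nodes. Let $B(v)$ be a body containing $K_v$. It differs from $B_0$ because it contains $v$.

\emph{Pieces.} Let $S$ be the set of nodes $v$ that have a neighbor $w$ with $B(w)\ne B(v)$ and $v\in T_{B(v)B(w)}$. By Lemma~\ref{lem:bodies}~ii), every edge whose ends have different colors has an end in $S$. The pieces are the components of $\mathcal G-(S\cup B_0)$. Each has a single color, and properties i) and ii) are immediate.

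\emph{Claim 1: For $u\notin B_0$, the nodes within distance $2$ of $u$ have at most $343$ colors other than $B_0$.}

Otherwise, choose $344$ such nodes $w$ with distinct colors. From each clique $K_w$, pick a node that avoids the $343$ sets $T_{B(w)B(w')}$ for the other chosen nodes $w'$. The clique is large enough for this. By Lemma~\ref{lem:bodies}~ii), the picked nodes are distinct and pairwise non-adjacent. They lie within distance $3$ of $u$, which contradicts the packing bound $7^3=343$.

\emph{Claim 2: Each $u\notin B_0$ is within distance $1$ of a piece of color $B(u)$.}

Call $w\in K_u$ bad if $B(w)\ne B(u)$ or $w\in S$. If $B(w)\ne B(u)$, then $w\in B(u)\cap B(w)\subseteq T_{B(u)B(w)}$. If $B(w)=B(u)$ and $w\in S$, then $w$ is a sensor, and $w\in T_{B(u)B(w')}$ for a neighbor $w'$ within distance $2$ of $u$.

So each bad node lies in $T_{B(u)B}$ for a color $B\ne B(u)$ that occurs within distance $2$ of $u$. By Claim 1 there are at most $343$ such colors, counting $B_0$ and omitting $B(u)$. Thus at most $15\cdot343$ nodes of $K_u$ are bad. Any other node of $K_u$ lies in a piece of color $B(u)$. This proves the claim. Since $B_0\ne\mathcal N$, it also shows that pieces exist.

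\emph{Proof of iii).} Let $P$ be a piece of color $A$, and let $\nu$ be the number of other pieces within distance $3$ of it. Let $\partial P$ be the set of nodes outside $P$ that have a neighbor in $P$. Take $v\in\partial P$, adjacent to $p\in P$.
\begin{itemize}
\item If $B(v)\ne A$, then $p\notin T_{AB(v)}$ because $p\notin S$. Hence $v\in T_{AB(v)}$. Put $u=v$.
\item If $B(v)=A$, then $v\notin B_0$, and so $v\in S$. Hence $v\in T_{AB(u)}$ for a neighbor $u$ of the sensor $v$ with $B(u)\ne A$.
\end{itemize}
In both cases $v\in T_{AB(u)}$, where $B(u)\ne A$ and $u$ is within distance $2$ of $P$. By Claim 2, $B(u)$ is either $B_0$ or the color of another piece within distance $3$ of $P$. Therefore
\begin{equation}\label{eq:bdry}
|\partial P|\le15(\nu+1).
\end{equation}

If some node lies outside $P\cup\partial P$, then $\partial P$ separates $\mathcal G$, and $|\partial P|\ge\kappa$. Suppose instead that $P\cup\partial P=\mathcal N$. Distinct bodies share at most three nodes (Appendix~\ref{app:bodies}), so some anchor lies outside $A$. By Lemma~\ref{lem:bodies}~i), it has at most three neighbors in $P\subseteq A$. Its other neighbors lie in $\partial P$, so $|\partial P|\ge\kappa-3$.

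In either case, \eqref{eq:bdry} gives $\nu\ge(\kappa-18)/15\ge\kappa/16$, since $\kappa\ge288$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{villanyi} S. Vill\'anyi, ``Every $d(d+1)$-connected graph is globally rigid in $\R^d$,'' arXiv:2312.02028, 2023.

\bibitem{xu} G. Xu, G. Chen, Y. Hong, B. Fidan, T. Parisini, and K. H. Johansson, ``Global solution to sensor network localization: A non-convex potential game approach and its distributed implementation,'' arXiv:2401.02471, 2024.

\bibitem{ruan} N. Ruan and D. Y. Gao, ``Global optimal solutions to general sensor network localization problem,'' arXiv:1302.3673, 2013.

\bibitem{soye} A. M.-C. So and Y. Ye, ``Theory of semidefinite programming for sensor network localization,'' \emph{Math. Program.}, vol. 109, 2007.

\bibitem{zhu} Z. Zhu, A. M.-C. So, and Y. Ye, ``Universal rigidity and edge sparsification for sensor network localization,'' \emph{SIAM J. Optim.}, vol. 20, 2010.

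\bibitem{anderson} B. D. O. Anderson, P. N. Belhumeur, T. Eren, D. K. Goldenberg, A. S. Morse, W. Whiteley, and Y. R. Yang, ``Graphical properties of easily localizable sensor networks,'' \emph{Wireless Networks}, vol. 15, 2009.

\bibitem{shamsi} D. Shamsi, N. Taheri, Z. Zhu, and Y. Ye, ``Conditions for correct sensor network localization using SDP relaxation,'' arXiv:1010.2262, 2010.

\bibitem{javanmard} A. Javanmard and A. Montanari, ``Localization from incomplete noisy distance measurements,'' arXiv:1103.1417, 2011.

\bibitem{alfakih} A. Y. Alfakih, ``Graph connectivity and universal rigidity of bar frameworks,'' arXiv:1407.2199, 2014.

\bibitem{cgt} R. Connelly, S. J. Gortler, and L. Theran, ``Generically globally rigid graphs have generic universally rigid frameworks,'' arXiv:1604.07475, 2016.

\bibitem{cg} R. Connelly and S. J. Gortler, ``Universal rigidity of complete bipartite graphs,'' \emph{Discrete Comput. Geom.}, vol. 57, 2017.

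\bibitem{ratmanski} K. Ratmanski, ``Universally rigid framework attachments,'' arXiv:1011.4094, 2010.

\bibitem{moura} G. Z. Dantas e Moura, T. Jord\'an, and C. Silverman, ``On generic universal rigidity on the line,'' arXiv:2305.14027, 2023.

\bibitem{barriere} L. Barri\`ere, P. Fraigniaud, L. Narayanan, and J. Opatrny, ``Robust position-based routing in wireless ad hoc networks with irregular transmission ranges,'' \emph{Wireless Commun. Mobile Comput.}, vol. 3, 2003.

\bibitem{durocher} S. Durocher, D. Kirkpatrick, and L. Narayanan, ``On routing with guaranteed delivery in three-dimensional ad hoc wireless networks,'' \emph{Wireless Networks}, vol. 16, 2010.

\bibitem{gabriel} K. R. Gabriel and R. R. Sokal, ``A new statistical approach to geographic variation analysis,'' \emph{Systematic Zoology}, vol. 18, 1969.

\bibitem{clarkson} K. L. Clarkson and P. W. Shor, ``Applications of random sampling in computational geometry, II,'' \emph{Discrete Comput. Geom.}, vol. 4, 1989.

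\bibitem{tseng} P. Tseng, ``Second-order cone programming relaxation of sensor network localization,'' \emph{SIAM J. Optim.}, vol. 18, 2007.

\end{thebibliography}

\end{document}
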